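\documentclass[conference, final, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lfix}{L_z^{\mathrm{fix}}}
\newcommand{\Lad}{L_z^{\mathrm{ad}}}
\newcommand{\Lany}{L_z^{\mathrm{any}}}
\newcommand{\Tmax}{\overline{T}}
\newcommand{\vcap}{\overline{v}}
\newcommand{\uu}{\mathbf{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Adaptive Thresholds for GMD Decoding of Concatenated Codes and the Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $z$--trial decoding of concatenated codes on the binary symmetric channel. The inner decoder is Maximum--Likelihood, and the outer one corrects $\varepsilon$ errors and $\tau$ erasures exactly if $\frac{\ell+1}{\ell}\varepsilon+\tau<D$, where $\ell\geq1$ is real. Let $E$ be Gallager's exponent at the inner rate and $s\in(0,\frac12]$ its optimization parameter. The known thresholds miss the error exponent $DE$ by a fraction of order $\ell^{-z}$, or $1/(2z+1)$ if $\ell=1$. We give thresholds that adapt to the received reliabilities. For suitable linear inner codes of any rate below capacity, they reduce this fraction to a gambler's ruin probability. Unless $\ell=1$ and $s=\frac12$, it has order $b^{-z}$ with an explicit $b\geq(\ell(1-s)/s)^2$. For long inner codes and large $D$, no threshold rule does better if the inner erasure exponent is linear, as earlier work assumes. For random linear inner codes and $(\ell,s)\neq(1,\frac12)$, none reduces the fraction by more than a constant factor. We also find the optimal fixed thresholds in both models and bound the gain from arbitrary erasure patterns.
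\end{abstract}

\section{Introduction}\label{sec:intro}

Forney's {\em Generalized Minimum Distance (GMD)} decoding \cite{forney_gmd, forney_book} runs an algebraic error/erasure decoder several times and erases more unreliable symbols in each run. For concatenated codes, the reliabilities come from an inner {\em Maximum Likelihood (ML)} decoder. Suppose that this decoder has error exponent $E$ and that the outer decoder corrects $\varepsilon$ errors and $\tau$ erasures if $\frac{\ell+1}{\ell}\varepsilon+\tau<D$. With enough trials, the exponent of the residual codeword error probability is about $DE$. With only $z$ trials, a fraction of it is given up. We call this fraction the {\em loss} and ask how small it can be made.

Blokh and Zyablov \cite{blokh_zyablov} erased by fixed reliability thresholds and obtained the loss $1/(2z+1)$ for {\em Bounded Minimum Distance (BMD)} decoders, i.e. for $\ell=1$. Senger, Sidorenko, Bossert, and Zyablov treated integer $\ell$ in \cite{ssbz2010}, which is our starting point, and real $\ell$ in \cite{ssbz2011}. Put
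\begin{equation}\label{eqn:Lambda}
  \Lambda_z(t):=\Big(t^z+(\ell+1)\sum_{i=0}^{z-1}t^i\Big)^{-1}.
\end{equation}
The loss in \cite[Theorem~3]{ssbz2011} is $\Lambda_z(\ell)$. We compare with this value, since \cite{ssbz2011} uses a corrected form of the recurrence in \cite{ssbz2010}.\footnote{For $\ell=z=2$ and outer distance $d$, the preprint of \cite{ssbz2010} states the exponent $1.2(d-1)E$. This cannot hold for $d>6$, because $d$ inner errors defeat every trial.} Both papers work with approximations. They take $E-sT$ and $E+sT$ as the exponents of an erasure and of an undetected error at threshold $T$. The parameter $s$ equals $\frac12$ up to the critical rate, is smaller above it, and tends to zero at capacity.

Erasing that adapts to the received reliabilities has been optimized for the decoding radius. This was done by Kovalev \cite{kovalev} for $\ell=1$, see also \cite{weber}, and by Sidorenko, Chaaban, Senger, and Bossert \cite{scsb2009, css2014} for $\ell>1$. The relative loss in radius has order $1/z$ and $\ell^{-2z}$, respectively. The error probability of a single adaptive trial is studied in \cite{single}, and large sets of erasure patterns are designed in \cite{nguyen}. Wang and Luo \cite{wang_luo} approach Forney's exponent with a number of trials that does not grow with the outer length.

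In this paper, we give adaptive thresholds for all $z$, $\ell$, and $s$. For inner codes that meet Gallager's bound in the form (\ref{eqn:moment}), their loss is at most a quantity $\Delta_z<\Lambda_z(\ell)$ from a gambler's ruin problem (Theorem~\ref{thm:main}). The underlying error bound holds at finite lengths. If $q:=\ell(1-s)/s>1$, then $\Delta_z$ has order $b^{-z}$, where $b>1$ solves
\begin{equation}\label{eqn:b}
  b+\ell=(\ell+1)\,b^{1-s}.
\end{equation}
For $s=\frac12$, the optimization behind $\Delta_z$ is the decoding radius problem, and we claim no novelty for its value. Above the critical rate we get $b\geq q^2>\ell^2$, so the decay is geometric even for BMD decoders. Near capacity, $\ln b$ grows like $\ln(\ell+1)/s$.

Our converses concern long inner codes and large $D$. If the erasure exponent is $E-sT$, then $\Delta_z$ is exactly the smallest loss of any threshold rule. For random linear inner codes and $q>1$, it is the smallest up to a factor independent of $z$ (Theorem~\ref{thm:converse}). For erasure patterns that do not come from thresholds we prove lower bounds, but we do not determine the optimum in general.

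Section~\ref{sec:conc} fixes the setting, and Section~\ref{sec:exp} provides the exponents of the inner decoder. Section~\ref{sec:conditions} gives one necessary and one sufficient condition for a decoding failure. Both are evaluated with the random walk of Section~\ref{sec:ruin}. The thresholds and their error probabilities follow in Section~\ref{sec:thresholds}. Section~\ref{sec:any} treats arbitrary erasure patterns, and Section~\ref{sec:conclusions} concludes.

\section{GMD Decoding with Fixed and Adaptive Thresholds}\label{sec:conc}

We use a {\em Binary Symmetric Channel (BSC)} with crossover probability $0<p<\frac12$ and an inner rate $0<R<\ln2-h(p)$, where $h$ is the binary entropy in nats. The inner length is $n$, and $m:=\lfloor nR/\ln2\rfloor\geq1$. The outer code over $\mathbb{F}_{2^m}$ has length $N$ and distance $d$. Each of its symbols is encoded by a binary $m\times n$ generator matrix. Either one matrix serves all positions, or the $N$ matrices are drawn uniformly and independently and are known to the receiver. We refer to the second case as {\em random inner codes}; probabilities then include the choice of the matrices.

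In position $j$, the inner decoder receives $\mathbf{r}_j$ and outputs a most likely symbol $\tilde c_j$, with ties broken at random. Its reliability is
\begin{equation*}
  v_j:=\frac1n\ln\frac{\prob(\mathbf{r}_j|\tilde c_j)}{\sum_{c\neq\tilde c_j}\prob(\mathbf{r}_j|c)}.
\end{equation*}
Let $e_j:=1$ if $\tilde c_j$ is wrong and $e_j:=0$ otherwise. By linearity and symmetry, the pairs $(v_j,e_j)$ are independent copies of a pair $(v,e)$ whose law does not depend on the transmitted word. Bayes' rule gives
\begin{equation}\label{eqn:bayes}
  \prob(e=1\,|\,v)=\frac{1}{1+\exp(nv)}.
\end{equation}
Any family of laws of $(v,e)$, indexed by $n$, that satisfies (\ref{eqn:bayes}) is called a {\em super channel}.

Fix real numbers $\ell\geq1$ and $0<D\leq N$, and put
\begin{equation*}
  \lambda:=\frac{\ell+1}{\ell},\qquad \alpha:=\frac{1}{\ell+1}=1-\frac1\lambda.
\end{equation*}
A trial with $\tau$ erasures and $\varepsilon$ unerased errors succeeds if and only if $\lambda\varepsilon+\tau<D$. The decoder of \cite{ssbz2010} has integer $\ell$ and $D=d-1+1/\ell$. The residual codeword error probability $P_e$ is the probability that all $z$ trials fail.

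An {\em erasing rule} chooses the $z$ sets of erased positions as a function of $(v_1,\ldots,v_N)$. It uses {\em adaptive thresholds} if trial $k$ erases the positions with $v_j<T_k$, where $T_1\leq\cdots\leq T_z$ may depend on $(v_1,\ldots,v_N)$. If they do not, the thresholds are {\em fixed}. The {\em exponent} of a rule is $\limsup_{n\to\infty}-\frac1n\ln P_e$, with $N$, $D$, and $z$ held constant. The {\em loss} of a class of rules is
\begin{equation*}
  1-\limsup_{D\to\infty}\;\sup_{N\geq D,\ \text{rules}}\frac{\text{exponent}}{DE},
\end{equation*}
with $E$ as defined in the next section. For fixed thresholds, adaptive thresholds, and all erasing rules we denote it by $\Lfix\geq\Lad\geq\Lany$. Constants implied by $O$, $\Omega$, and $\Theta$ depend only on $p$, $R$, and $\ell$.

\section{Error and Erasure Exponents of the Inner Decoder}\label{sec:exp}

Let $\Sigma_\rho:=p^{1/(1+\rho)}+(1-p)^{1/(1+\rho)}$. Gallager's exponent is
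\begin{equation*}
  E:=\max_{0\leq\rho\leq1}\big\{\rho(\ln2-R)-(1+\rho)\ln\Sigma_\rho\big\}>0.
\end{equation*}
From now on $\rho$ is the maximizer and $s:=\rho/(1+\rho)\in(0,\frac12]$. Define $\delta\in(p,\frac12)$ by $h(\delta)=\ln2-R$, and put $\beta:=\ln\frac{1-p}{p}$ and
\begin{align*}
  J(\omega,\omega')&:=\KL(\omega\|p)+h(\delta)-h(\omega'),\\
  \omega_0&:=\min\Big\{\delta,\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\Big\},
\end{align*}
where $\KL$ is the binary relative entropy. The parametric form of the exponent \cite[Section~5.6]{gallager} states that
\begin{equation}\label{eqn:parametric}
  E=J(\omega_0,\omega_0),\qquad h'(\omega_0)=(1-s)\beta.
\end{equation}
At and above the critical rate, $\omega_0=\delta$. At and below it, $s=\frac12$.

The {\em erasure exponent} is $a(T):=\lim_{n\to\infty}-\frac1n\ln\prob(v\leq T)$ for $T>0$, and $a(0):=E$. The two lemmas of this section adapt known results of Gallager \cite{gallager}, Forney \cite{forney_1968}, Barg \cite{barg}, and Somekh--Baruch and Merhav \cite{sbm}. We prove them in the form we need.

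\begin{lemma}\label{lemma:inner}
Random inner codes, and for each $n$ at least one generator matrix of full rank, satisfy
\begin{equation}\label{eqn:moment}
  \mean\exp(-snv)\leq\exp(-nE).
\end{equation}
For random inner codes, $a$ exists and is continuous and convex. It decreases strictly up to $\Tmax:=\beta(\delta-p)\geq E/s$ and vanishes from there on. On $[0,\Tmax]$,
\begin{equation}\label{eqn:quadratic}
  T^2/\beta^2\leq a(T)-E+sT\leq O(T^2).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the sum of the likelihoods of the wrong symbols, divided by the likelihood of the transmitted one. Then $Z\geq\exp(-nv)$, with equality if $e=0$. Hence
\begin{equation}\label{eqn:Z}
  \{v\leq T\}\subseteq\{Z\geq\exp(-nT)\}\subseteq\{v\leq T\text{ or }e=1\}.
\end{equation}
Assume that zero is transmitted. The other codewords are uniform, pairwise independent, and independent of the noise. Now $Z^{1/(1+\rho)}$ is at most the sum of the $\frac1{1+\rho}$--th powers of the likelihood ratios. Jensen's inequality, applied for fixed noise, yields
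\begin{equation*}
  \mean Z^s\leq 2^{(m-n)\rho}\,\Sigma_\rho^{n(1+\rho)}\leq\exp(-nE).
\end{equation*}
This proves (\ref{eqn:moment}) on average, and so for some matrix. That matrix has full rank, as otherwise $v\leq0$ always. We also get $\prob(e=1)\leq\prob(Z\geq1)\leq\exp(-nE)$.

Put $y:=T/\beta$. We claim that $\prob(Z\geq\exp(-nT))$ has exponent
\begin{equation*}
  a^*(T):=\min\{J(\omega,\omega'):\ \omega'\leq\delta,\ \omega'-\omega\leq y\},
\end{equation*}
where $\omega,\omega'\in[0,1]$. For a feasible pair, the event occurs if the noise has weight $\lceil\omega n\rceil$ and a wrong codeword has distance $\lfloor\omega'n\rfloor$ from the received word. The number of such codewords has mean $\mu=\exp(n(h(\omega')-h(\delta))+o(n))$. By the second moment method, it is positive with probability at least $\mu/(1+\mu)$. So the exponent is at most $a^*(T)$.

Conversely, let the noise have weight $\omega n$. If $\omega+y\geq\delta$, this weight alone has exponent $J(\omega,\delta)\geq a^*(T)$. Otherwise we use that the event requires, at some distance $\omega'n$, at least $\exp(n\beta(\omega'-\omega-y)^+)/(n+1)$ wrong codewords. By Markov's inequality, the exponent is at least the minimum over $\omega'$ of $J(\omega,\omega')+\beta(\omega'-\omega-y)^+$. Since $h'(p)=\beta$, the minimum is attained at $\omega'=\max\{\omega+y,p\}$. It equals $J(\omega,\omega+y)$ if $\omega+y\geq p$ and is at least $J(p-y,p)$ otherwise. Both pairs are feasible, and the claim follows.

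The function $J$ is convex, and on $\omega'\leq\delta$ it is positive except at $(p,\delta)$. So $a^*$ is convex and vanishes exactly for $T\geq\Tmax$, and for $T\leq\Tmax$ the minimizer has $\omega'-\omega=y$. The Hessian of $J$ is at least four times the identity. By (\ref{eqn:parametric}), its gradient at $(\omega_0,\omega_0)$ is $\beta(s,s-1)$. Thus the minimizer satisfies
\begin{equation*}
  J(\omega,\omega')\geq E-s\beta y+\beta(1-2s)(\omega_0-\omega')+y^2.
\end{equation*}
The third term is non--negative, because $s=\frac12$ or $\omega_0=\delta$. This is the lower bound in (\ref{eqn:quadratic}) for $a^*$, and it implies $\Tmax\geq E/s$. The pair $(\omega_0-y,\omega_0)$ gives the upper bound for small $T$, which extends to $[0,\Tmax]$ with a larger constant. Finally, $a^*(T)<E$ for $T>0$, so (\ref{eqn:Z}) shows $a=a^*$.
\end{IEEEproof}

We say that a super channel follows the {\em linear model} if it satisfies (\ref{eqn:moment}) and $a(T)=(E-sT)^+$; then $\Tmax:=E/s$. This is the erasure exponent assumed in \cite{ssbz2010, ssbz2011}. An example is $v=v'+\ln(1+nE)/(sn)$, where $v'\geq0$ has distribution function $\exp(-n(E-sT))$ on $[0,E/s]$.

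\begin{lemma}\label{lemma:undetected}
In the linear model and for random inner codes, let $0<T<\Tmax$. Then $\prob(v<T)$ has exponent $a(T)$, and $\prob(e=1,\,v\geq T)$ has exponent $a(T)+T$. The latter is strictly increasing in $T$.
\end{lemma}

\begin{IEEEproof}
The first claim holds by continuity. The function $a(T)+T$ is convex with slope $1-s>0$ at zero. For $0<t<t'\leq\Tmax$, the event $t\leq v<t'$ has exponent $a(t')$. By (\ref{eqn:bayes}), requiring $e=1$ adds between $t$ and $t'$. The event $\{e=1,\,v\geq\Tmax\}$ has exponent at least $\Tmax$. Now cut $[T,\Tmax)$ into short intervals and let their length tend to zero.
\end{IEEEproof}

In the linear model, an undetected error thus has exponent $E+(1-s)T$, which exceeds $E+sT$ above the critical rate.

\section{Conditions for a Decoding Failure}\label{sec:conditions}

A {\em chain} is a vector $\uu$ with $0=u_0\leq u_1\leq\cdots\leq u_z\leq1$. For a chain and a function $F$ on $[0,1]$, let
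\begin{align*}
  w_k&:=\alpha u_k+(1-\alpha)u_{k-1},\qquad k=1,\ldots,z,\\
  G_\uu(F)&:=\sum_{k=1}^z\big(F(u_k)-F(w_k)\big),\\
  g_\uu(x)&:=\tfrac1s\,G_\uu(\min\{x,\cdot\}).
\end{align*}
We clip the reliabilities to $x_j:=\min\{1,(sv_j/E)^+\}$ and define
\begin{align}
  W&:=\sum_{j=1}^N\big(1-x_j+e_jx_j/s\big),\nonumber\\
  S(\uu)&:=Dg_\uu(1)+\sum_{j=1}^N\big(1-x_j-g_\uu(1)+g_\uu(x_j)\big).\label{eqn:score}
\end{align}
The decoder can compute the {\em score} $S(\uu)$, since it does not involve the $e_j$. The following necessary condition is a weighted form of Forney's averaging over trials \cite{forney_gmd}.

\begin{lemma}\label{lemma:necessary}
Let $\uu$ be a chain with $u_1>0$. If all trials with the thresholds $T_k=Ew_k/s$ fail, then $W\geq S(\uu)$.
\end{lemma}

\begin{IEEEproof}
As $0<w_k\leq1$, trial $k$ erases position $j$ exactly if $x_j<w_k$. Put $y_k:=(1-\alpha)u_k/s$. Multiply the inequality $\lambda\varepsilon+\tau\geq D$ of trial $k$ by $y_k-y_{k-1}$ and sum over $k$. The right side becomes $Dy_z$. A position that is unerased in exactly the first $k$ trials, $0\leq k\leq z$, contributes
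\begin{equation}\label{eqn:contribution}
  y_z-y_k+\lambda e_jy_k
\end{equation}
to the left side. Since $u_i-w_i=(1-\alpha)(u_i-u_{i-1})$, such a position has $sg_\uu(x_j)=\min\{x_j,u_k\}-\alpha u_k$, that is,
\begin{equation*}
  g_\uu(x_j)=\min\{y_k,\ x_j/s-(\lambda-1)y_k\}.
\end{equation*}
Also $g_\uu(1)=y_z$. For both values of $e_j$, (\ref{eqn:contribution}) is therefore at most $g_\uu(1)-g_\uu(x_j)+e_jx_j/s$. Summing over $j$ and rearranging gives the statement.
\end{IEEEproof}

A sufficient condition is easier to state. Let $M:=\lceil D\rceil$ and select any $M$ positions. A trial fails if at least a fraction $1-\alpha$ of its unerased positions among them is wrong, because then $\lambda\varepsilon+\tau\geq M$. We use this to turn any profile $f$ of reliabilities into a bound on the loss.

\begin{lemma}\label{lemma:sufficient}
Let $s'>0$ and $K\geq0$. Assume that the super channel satisfies, for each $0<x\leq1$,
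\begin{equation}\label{eqn:hypothesis}
  \prob(v\leq Ex/s')\geq\exp\big(-nE(1-x+Kx^2)-o(n)\big).
\end{equation}
Let $f:(0,1]\to(0,1]$ be non--increasing, $F(u):=\int_0^uf$, and $0<c\leq1$. Then
\begin{equation}\label{eqn:lossbound}
  L\geq c\Big(F(1)-\frac{\Gamma}{s'}\Big)-Kc^2\int_0^1f^2
\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[(a)] $L=\Lad$ and $\Gamma=\max_\uu G_\uu(F)$.
\item[(b)] $L=\Lany$ and $\Gamma=z\max_{0\leq u\leq1}(F(u)-F(\alpha u))$.
\end{itemize}
For (b), it suffices that (\ref{eqn:hypothesis}) holds for the larger event $\{v\leq Ex/s'\text{ or }e=1\}$.
\end{lemma}

\begin{IEEEproof}
For $i=1,\ldots,M$ put $\vcap_i:=cEf(i/M)/s'$. We condition on $v_i\leq\vcap_i$ for all these $i$. Since $\sum_if(i/M)\geq MF(1)-1$ and $\sum_if(i/M)^2\leq M\int f^2$, this event has exponent at most
\begin{equation}\label{eqn:cost}
  ME\Big(1-cF(1)+Kc^2\int f^2\Big)+E.
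\end{equation}
Now fix all $N$ reliabilities, and with them the erased sets. We shall find $B\subseteq\{1,\ldots,M\}$ such that errors in $B$ defeat all trials and
\begin{equation}\label{eqn:B}
  \sum_{i\in B}f(i/M)\leq M\Gamma+z.
\end{equation}
By (\ref{eqn:bayes}), these errors occur with conditional probability at least $\prod_{i\in B}\frac12\exp(-n\vcap_i)$. This adds at most $cE(M\Gamma+z)/s'$ to (\ref{eqn:cost}). Dividing by $DE$ and letting $D\to\infty$ then gives (\ref{eqn:lossbound}).

(a) Renumber the positions so that $v_1\geq\cdots\geq v_M$ are the $M$ smallest reliabilities. We still have $v_i\leq\vcap_i$, because at least $M-i+1$ reliabilities are at most $\vcap_i$. Among these positions, the unerased sets are $\{1,\ldots,Mu_k\}$ for some chain $\uu$, with the trials in reverse order. Let $I:=\bigcup_k(w_k,u_k]$ and $\mu_i:=M|I\cap[0,i/M]|$, where $|\cdot|$ is length. Choose $B:=\{i:\lceil\mu_i\rceil>\lceil\mu_{i-1}\rceil\}$. Then $B$ has $\lceil\mu_i\rceil$ elements in $\{1,\ldots,i\}$. For $i=Mu_k$ we have $\mu_i=(1-\alpha)i$, so every trial fails. As $0\leq\lceil\mu_i\rceil-\mu_i<1$, summation by parts gives
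\begin{equation*}
  \sum_{i\in B}f(i/M)\leq1+\sum_{i=1}^M(\mu_i-\mu_{i-1})f(i/M)\leq1+M\int_If.
\end{equation*}
The last integral is $G_\uu(F)$, which proves (\ref{eqn:B}).

(b) If a trial leaves $t$ of the positions $1,\ldots,M$ unerased, put the last $\lceil(1-\alpha)t\rceil$ of them into $B$. The $i$--th unerased position has index at least $i$. Hence this trial contributes at most
\begin{equation*}
  \sum_{i=\lfloor\alpha t\rfloor+1}^tf(i/M)\leq1+M\big(F(t/M)-F(\alpha t/M)\big)
\end{equation*}
to the sum in (\ref{eqn:B}). No renumbering is needed here, so we may instead condition on the events $\{v_i\leq\vcap_i\text{ or }e_i=1\}$. A position with $v_i>\vcap_i$ is then surely wrong, and the bound on the conditional probability remains valid.
\end{IEEEproof}

\section{Ruin Probabilities}\label{sec:ruin}

In each round of a game, a gambler wins $s$ with probability $\alpha$ and loses $1-s$ otherwise. Let $H:=z-s\geq s$. Let $X(t)$ be the probability that a capital which starts at $t$ enters $[H,\infty)$ before $(-\infty,0)$. Then $X(t)=0$ for $t<0$, $X(t)=1$ for $t\geq H$, and
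\begin{equation}\label{eqn:harmonic}
  X(t)=\alpha X(t+s)+(1-\alpha)X(t+s-1)
\end{equation}
for $0\leq t<H$. In particular, $X(0)=\alpha X(s)>0$. The function $X$ is non--decreasing. It is also right--continuous: the game ends almost surely, and a small enough increase of $t$ does not change the outcome of a finished game. We define
\begin{equation}\label{eqn:Delta}
  \Delta_z:=\frac{\alpha}{s}\int_0^sX(t)\,dt.
\end{equation}
For $0\leq\theta<1$, let $\uu(\theta)$ be the chain with $u_k=X(\theta+k-1)$.

\begin{lemma}\label{lemma:average}
Every continuous $F$ on $[0,1]$ satisfies
\begin{equation*}
  \int_0^1G_{\uu(\theta)}(F)\,d\theta=sF(1)-\int_0^sF(\alpha X(t))\,dt.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Put $Y(t):=\alpha X(t)+(1-\alpha)X(t-1)$. The left side is $\int_0^z\big(F(X(t))-F(Y(t))\big)dt$. On $[0,s)$ we have $Y(t)=\alpha X(t)$, and on $[s,z)$ we have $Y(t)=X(t-s)$ by (\ref{eqn:harmonic}). So the integral of $F(X(t))$ over $[0,H)$ cancels, and $[H,z)$ contributes $sF(1)$.
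\end{IEEEproof}

For the converse, we need a single profile against which no chain is better than the chains $\uu(\theta)$. It is built from the same function $X$. Let $\xi(u):=\min\{t:X(t)\geq u\}\in[0,H]$ for $0<u\leq1$. Note that $\xi(u)\leq t$ if and only if $u\leq X(t)$.

\begin{lemma}\label{lemma:profile}
Let $f(u):=X(H-\xi(u))$ and $F(u):=\int_0^uf$. Then $f$ is non--increasing with values in $[X(0),1]$, and
\begin{equation*}
  \max_\uu G_\uu(F)=s\big(F(1)-\Delta_z\big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The first claim is immediate. For real $\kappa$, let $f_\kappa(u):=X(\kappa-\xi(u))$ and $F_\kappa(u):=\int_0^uf_\kappa$, so that $F=F_H$. The region under the graph of $f_\kappa$ is
\begin{equation*}
  A_\kappa=\{(u,x)\in(0,1]^2:\ \xi(u)+\xi(x)\leq\kappa\}.
\end{equation*}
It is symmetric, so its part above height $x$ has area $F_\kappa(1)-F_\kappa(x)$. Comparing areas gives Young's inequality
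\begin{equation}\label{eqn:young}
  F_\kappa(u)\leq\Phi_\kappa(u,x):=ux+F_\kappa(1)-F_\kappa(x)
\end{equation}
for $u,x\in[0,1]$. Equality holds if $A_\kappa$ contains $(0,u]\times(0,x]$ and misses $(u,1]\times(x,1]$. This is the case if $x=f_\kappa(u)$, where $f_\kappa(0):=1$. It is also the case if $(u,x)=(X(t),X(\kappa-t))$ for some $t$.

For $u>X(0)$ we have $0\leq H-\xi(u)<H$, so (\ref{eqn:harmonic}) gives $f(u)=\alpha f_z(u)+(1-\alpha)f_{z-1}(u)$. For $0<u\leq X(0)$ we have $f(u)=f_z(u)=1$ and $f_{z-1}(u)=X(z-1)$. With $\eta:=(1-\alpha)(1-X(z-1))\geq0$, integration yields
\begin{equation}\label{eqn:vertical}
  F(u)=\alpha F_z(u)+(1-\alpha)F_{z-1}(u)+\eta\min\{u,X(0)\}.
\end{equation}
Let $u,u'\in[0,1]$ and $w:=\alpha u+(1-\alpha)u'$. For $x\geq X(0)$, (\ref{eqn:vertical}) implies
\begin{equation}\label{eqn:Phi}
  \Phi_H(w,x)=\alpha\Phi_z(u,x)+(1-\alpha)\Phi_{z-1}(u',x).
\end{equation}
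The choice $x=f(w)$ together with (\ref{eqn:young}) shows
\begin{equation}\label{eqn:horizontal}
  F(w)\geq\alpha F_z(u)+(1-\alpha)F_{z-1}(u').
\end{equation}
We subtract this from (\ref{eqn:vertical}) and obtain
\begin{equation*}
  F(u)-F(w)\leq(1-\alpha)\big(F_{z-1}(u)-F_{z-1}(u')\big)+\eta X(0).
\end{equation*}
Along a chain, the right side telescopes. Hence
\begin{equation}\label{eqn:Gstar}
  G_\uu(F)\leq(1-\alpha)F_{z-1}(1)+z\eta X(0).
\end{equation}

Every chain $\uu(\theta)$ attains this bound. Indeed, its consecutive elements are $u'=X(t-1)$ and $u=X(t)$ with $0\leq t<z$. For $x=X(z-t)\geq X(0)$, the two terms on the right of (\ref{eqn:Phi}) meet (\ref{eqn:young}) with equality. Since $F(w)\leq\Phi_H(w,x)$, equality holds in (\ref{eqn:horizontal}). Moreover, $u\geq X(0)$. Finally, $F_{z-1}(u_z)=F_{z-1}(1)$, because $u_z\geq X(z-1)$ and $f_{z-1}$ vanishes beyond $X(z-1)$.

The maximum of $G_\uu(F)$ therefore equals the average in Lemma~\ref{lemma:average}. For $0\leq t<s$ we have $\alpha X(t)\leq X(0)$, so $F(\alpha X(t))=\alpha X(t)$. By (\ref{eqn:Delta}), the average is $sF(1)-s\Delta_z$.
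\end{IEEEproof}

If $\gamma:=1/s$ is an integer, then $X$ is constant on each interval $[i/\gamma,(i+1)/\gamma)$, and (\ref{eqn:harmonic}) gives
\begin{equation}\label{eqn:closed}
  \Delta_z=\frac{1}{(\ell+1)Q_{\gamma z-1}},\quad Q_{i+1}=(\ell+1)Q_i-\ell Q_{i+1-\gamma},
\end{equation}
where $Q_0=1$ and $Q_i=0$ for $i<0$. In particular, $\Delta_1=(\ell+1)^{-1/s}$ in this case. For $s=\frac12$ we get $Q_i=1+\ell+\cdots+\ell^i$. The parameter $q=\ell(1-s)/s$ equals one only for $\ell=1$ and $s=\frac12$, and then $\Delta_z=1/(4z)$. All other cases are covered by the next lemma.

\begin{lemma}\label{lemma:size}
If $q>1$, then (\ref{eqn:b}) has a unique root $b>1$. It satisfies $b\geq q^2$ and
\begin{equation*}
  \tfrac12\alpha s\ln(b)\,b^{-z}\leq\Delta_z\leq b^{s-z}<(\ell+1)\,b^{-z}.
\end{equation*}
The profile of Lemma~\ref{lemma:profile} satisfies $\int_0^1f^2\leq2b^{s-z}$.
\end{lemma}

\begin{IEEEproof}
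Equation (\ref{eqn:b}) says $\psi(\ln b)=1$ for the strictly convex function $\psi(\mu):=\alpha\exp(s\mu)+(1-\alpha)\exp((s-1)\mu)$. We have $\psi(0)=1$, and $\psi(\ln q+\mu)$ is proportional to $(1-s)\exp(s\mu)+s\exp((s-1)\mu)$. So $\psi$ has its minimum at $\ln q>0$, and $b$ exists and is unique. For $\mu\geq0$ we have $(1-s)\sinh(s\mu)\leq s\sinh((1-s)\mu)$. With $\mu=\ln q$ this gives $\psi(2\ln q)\leq\psi(0)$, i.e. $b\geq q^2$.

Raising $b$ to the gambler's capital gives a martingale, which is bounded until the game ends. For $0\leq t<H$, the final capital lies in $[H,z)$ or is negative. Optional stopping yields
\begin{equation*}
  (b^t-1)b^{-z}\leq X(t)\leq b^{t-H}.
\end{equation*}
The upper bound trivially extends to $t\geq H$. Now use $b^t-1\geq t\ln b$ in (\ref{eqn:Delta}), as well as $\Delta_z\leq X(0)$ and $b^s=(\ell+1)/(1+\ell/b)$. Finally, $f\leq b^{-\xi}$, so
\begin{equation*}
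  \int_0^1f^2\leq2\ln b\int_0^\infty b^{-2t}X(t)\,dt\leq2b^{-H}.
\end{equation*}
\end{IEEEproof}

\section{Optimal Thresholds and Residual Codeword Error Probability}\label{sec:thresholds}

We are ready to state the main result. The decoder holds a one--parameter family of threshold sets and selects a member by its score (\ref{eqn:score}), before any outer decoding takes place.

\begin{theorem}\label{thm:main}
For all reliabilities $v_1,\ldots,v_N$ there is a $\theta\in[0,1)$ with $S(\uu(\theta))\geq(1-\Delta_z)D$. Let the decoder choose such a $\theta$ and use the thresholds
\begin{equation}\label{eqn:thresholds}
  T_k:=\frac{E}{s}\cdot\frac{X(\theta+k-1)+\ell X(\theta+k-2)}{\ell+1},
\end{equation}
$k=1,\ldots,z$. If the super channel satisfies (\ref{eqn:moment}), then for all $n$, $N$, $D$, $\ell$, and $z$,
\begin{equation}\label{eqn:Pe}
  P_e\leq4^N\exp\big(-(1-\Delta_z)DEn\big).
\end{equation}
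If $(1-\Delta_z)D\leq d$, the same bound holds for the error probability of the decoder that outputs only the candidate $\mathbf{c}$ with the smallest value of $\sum_{j:\,c_j\neq\tilde c_j}x_j$.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lemma:average} with $F=\min\{x,\cdot\}$ gives
\begin{equation*}
  \int_0^1g_{\uu(\theta)}(x)\,d\theta\geq x-\Delta_z,\qquad 0\leq x\leq1,
\end{equation*}
with equality at $x=1$. So each summand in (\ref{eqn:score}) has a non--negative average over $\theta$, and the first term has average $(1-\Delta_z)D$. This proves that $\theta$ exists.

By Lemma~\ref{lemma:necessary}, a failure of all trials implies $W\geq(1-\Delta_z)D$. We estimate this event by a Chernoff bound, as in \cite{forney_book}. From (\ref{eqn:bayes}) and $Ex_j/s\leq v_j^+$ we get
\begin{equation*}
  \mean\big[\exp(nEe_jx_j/s)\,\big|\,v_j\big]\leq2.
\end{equation*}
Further, $\exp(nE(1-x_j))\leq1+\exp(n(E-sv_j))$, which has mean at most $2$ by (\ref{eqn:moment}). Hence $\mean\exp(nEW)\leq4^N$, and Markov's inequality gives (\ref{eqn:Pe}).

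For the last claim, consider Forney's generalized distance $\sum_j(1-x_j)+2\sum_{j:\,c_j\neq\tilde c_j}x_j$ of a codeword $\mathbf{c}$. Its values for two distinct codewords add up to at least $2d$. If $W<(1-\Delta_z)D$, the transmitted word is a candidate, and its value is at most $W<d$ because $1/s\geq2$. So it is the unique minimizer.
\end{IEEEproof}

If $s$ is rational with denominator $i$, then $X$ is constant between consecutive multiples of $1/i$. Its values solve the finite linear system (\ref{eqn:harmonic}), and only $i$ scores have to be compared. For instance, for $\ell=z=1$ and $s=\frac13$ the threshold is $\frac18$, $\frac14$, or $\frac12$ times $E/s$.

\begin{theorem}\label{thm:converse}
In the linear model, $\Lad=\Delta_z$ for all $\ell$, $s$, and $z$. For random inner codes and $q>1$, we have $\Omega(\Delta_z)\leq\Lad\leq\Delta_z$, and thus $\Lad=\Theta(b^{-z})$.
\end{theorem}

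\begin{IEEEproof}
Theorem~\ref{thm:main} gives $\Lad\leq\Delta_z$. Hypothesis (\ref{eqn:hypothesis}) holds with $s'=s$, where $K=0$ in the linear model and $K=O(1)$ for random inner codes by (\ref{eqn:quadratic}). Lemma~\ref{lemma:sufficient}(a) with the profile of Lemma~\ref{lemma:profile} yields
\begin{equation}\label{eqn:converse}
  \Lad\geq c\Delta_z-Kc^2\int_0^1f^2,\qquad0<c\leq1.
\end{equation}
If $K=0$, take $c=1$. If $q>1$, then $\int f^2=O(\Delta_z)$ by Lemma~\ref{lemma:size}. A small $c$ that does not depend on $z$ then gives $\Lad\geq c\Delta_z/2$.
\end{IEEEproof}

To see how much of the gain is due to adaptivity, we also solve the problem for fixed thresholds. The conditions (\ref{eqn:balance}) are those of \cite[Theorem~1]{ssbz2010} and \cite[Theorem~1]{ssbz2011}, with the exact exponents of Lemma~\ref{lemma:undetected} in place of the approximations.

\begin{theorem}\label{thm:fixed}
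In the linear model and for random inner codes, there are unique $L\in(0,1)$ and $0<T_1<\cdots<T_z<\Tmax$ such that
\begin{align}
  (1-L)E&=a(T_1)\nonumber\\
  &=\alpha\,a(T_{k+1})+(1-\alpha)\big(a(T_k)+T_k\big)\label{eqn:balance}
\end{align}
for $k=1,\ldots,z$, where $T_{z+1}:=\infty$ and $a(\infty):=0$. These thresholds have exponent at least $(1-L)DE$, and $\Lfix=L$.
\end{theorem}

\begin{IEEEproof}
The map $T\mapsto\sigma:=1-a(T)/E$ is an increasing bijection from $[0,\Tmax]$ to $[0,1]$. Put $\varphi(\sigma):=(a(T)+T)/E-1$. This function is continuous and strictly increasing with $\varphi(0)=0$. Extend it to $[0,\infty)$ with the same properties. Then (\ref{eqn:balance}) reads
\begin{equation}\label{eqn:recursion}
  \sigma_1=L,\quad\sigma_{k+1}=(\ell+1)L+\ell\varphi(\sigma_k),\quad\sigma_{z+1}=1.
\end{equation}
The first two equations make $\sigma_{z+1}$ a continuous, strictly increasing function of $L$. It vanishes at $L=0$ and exceeds one at $L=1$. For $L>0$, induction shows $0<\sigma_1<\cdots<\sigma_{z+1}$. This proves existence and uniqueness.

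Let $y_k:=(1-L)E-a(T_{k+1})$, so that $0=y_0<\cdots<y_z=(1-L)E$. As in Lemma~\ref{lemma:necessary}, a failure of all trials implies that the contributions (\ref{eqn:contribution}) add up to at least $Dy_z$. A contribution equals $a(T_{k+1})$ if $k=0$ or $e_j=0$. Otherwise it equals $a(T_k)+T_k$, by (\ref{eqn:balance}). By Lemma~\ref{lemma:undetected}, each of these finitely many cases has a probability whose exponent is at least its contribution. A union bound over the cases of all positions gives $P_e\leq\exp(-nDy_z+o(n))$.

Now let $T_1'\leq\cdots\leq T_z'$ be any fixed thresholds. If $T_1'\geq T_1$, then $M$ positions with $v_j<T_1$ defeat all trials. Otherwise, let $k$ be the largest index with $T_k'<T_k$. Take $\lceil(1-\alpha)M\rceil$ wrong positions with $v_j\geq T_k$ and $\lfloor\alpha M\rfloor$ further positions with $v_j<T_{k+1}$. The first group defeats trials $1,\ldots,k$. In every later trial, each of the $M$ positions is wrong or erased. By Lemma~\ref{lemma:undetected} and (\ref{eqn:balance}), the exponent is at most $(1-L)ME+O(1)$ in both cases.
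\end{IEEEproof}

\begin{corollary}\label{cor:fixed}
In the linear model, $\Lfix=\Lambda_z(q)$, attained by
\begin{equation*}
  T_k=\frac Es\cdot\frac{\Lambda_z(q)}{\Lambda_{k-1}(q)}.
\end{equation*}
For random inner codes, $\Lfix\leq\Lambda_z(q)$. Moreover, $\Lfix=\Theta(q^{-z})$ if $q>1$, while both $\Lfix$ and $\Lad$ are $\Theta(z^{-2})$ if $q=1$.
\end{corollary}

\begin{IEEEproof}
We have $\ell\varphi(\sigma)=q\sigma+\frac{\ell}{sE}(a(T)-E+sT)$. In the linear model the last term vanishes, and (\ref{eqn:recursion}) gives $\sigma_{k+1}=L/\Lambda_k(q)$.

For random inner codes, convexity gives $T/\Tmax\leq\sigma\leq sT/E$. By (\ref{eqn:quadratic}), there are constants $C_1,C_2>0$ with
\begin{equation*}
  q\sigma+C_1\sigma^2\leq\ell\varphi(\sigma)\leq q\sigma(1+C_2\sigma),\qquad0\leq\sigma\leq1.
\end{equation*}
The left inequality implies $L\leq\Lambda_z(q)$ and $\sigma_k\leq q^{k-z-1}$. For $q>1$, the right one then gives
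\begin{equation*}
  1=\sigma_{z+1}\leq\frac{L}{\Lambda_z(q)}\prod_{i\geq1}(1+C_2q^{-i}),
\end{equation*}
and the product converges.

For $q=1$, we have $\sigma_k\geq kL$ and $1/\sigma_k-1/\sigma_{k+1}\geq C_1/(1+C_1)$. Hence $1/(kL)\geq(z+1-k)C_1/(1+C_1)$, and $k=\lceil z/2\rceil$ gives $L=O(z^{-2})$. Conversely, (\ref{eqn:converse}) with $c=\Delta_z/(1+2K)$ and $\Delta_z=1/(4z)$ gives $\Lad=\Omega(z^{-2})$.
\end{IEEEproof}

So for random inner codes and $q>1$, adaptivity at least doubles the decay rate of the loss. For $q=1$ it gains at most a constant factor, and for large $z$ the guarantee of Theorem~\ref{thm:fixed} is then better than that of Theorem~\ref{thm:main}.

In the linear model, $\Lad\leq\Lfix$ reads $\Delta_z\leq\Lambda_z(q)$. For $s<\frac12$ we have $q>\ell$, and hence $\Delta_z<\Lambda_z(\ell)$. For $s=\frac12$, the same strict inequality follows from (\ref{eqn:closed}). Table~\ref{tab:loss} gives some values.

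\begin{table}[htbp]
\centering
\caption{Reciprocal of the guaranteed loss for $s=\frac13$. The second row is the guarantee from the decoding radius, i.e. (\ref{eqn:closed}) with $\gamma=2$.}
\label{tab:loss}
\begin{tabular}{l|rrr|rrr}
 & \multicolumn{3}{c|}{$\ell=1$} & \multicolumn{3}{c}{$\ell=3$}\\
Trials $z$ & 1 & 2 & 3 & 1 & 2 & 3\\\hline
Fixed, \cite{blokh_zyablov, ssbz2011} & 3 & 5 & 7 & 7 & 25 & 79\\
Adaptive, radius & 4 & 8 & 12 & 16 & 160 & 1456\\
Fixed, Cor.~\ref{cor:fixed} & 4 & 10 & 22 & 10 & 64 & 388\\
Adaptive, Thm.~\ref{thm:main} & 8 & 40 & 176 & 64 & 3520 & 191872
\end{tabular}
\end{table}

\section{Arbitrary Erasure Patterns and Inner Codes}\label{sec:any}

It remains to ask what could be gained by erasing without thresholds or by using other inner codes.

\begin{theorem}\label{thm:any}
In the linear model, $\Lany\geq(\ell+1)^{-z/s}$. For random inner codes, $\Lany=\Omega((\ell+1)^{-z/s})$. If $R$ is at least the critical rate, then every sequence of binary linear inner codes of dimension $m$ has $\Lany=\Omega((\ell+1)^{-2z/s})$.
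\end{theorem}

\begin{IEEEproof}
In Lemma~\ref{lemma:sufficient}(b), take $\zeta:=\alpha^{z/s'}$ and $f(u):=\min\{1,\zeta/u\}$. Then $F(1)=\zeta+\zeta\ln(1/\zeta)$, $\Gamma\leq z\zeta\ln(1/\alpha)$, and $\int f^2\leq2\zeta$. Therefore $\Lany\geq(c-2Kc^2)\zeta$. With $s'=s$, this proves the first two claims.

For the third, we verify the weaker hypothesis of Lemma~\ref{lemma:sufficient}(b) with $s'=s/2$. Let $\nu$ be the least integer with $2^m\binom n\nu\geq2^{n+1}$, so that $\nu/n\to\delta$. Each received word has at most one strictly closest codeword. Hence, for a uniform codeword and uniform noise of weight $\nu$, another codeword lies within distance $\nu$ of the received word with probability at least $\frac12$.

Fix $0<T<2\beta(\delta-p)$ and remove $t:=\lfloor nT/(2\beta)\rfloor$ of the channel errors at random. The noise is now uniform of weight $\nu-t$, and the other codeword is within distance $\nu+t$. Thus $Z\geq\exp(-2\beta t)\geq\exp(-nT)$. By (\ref{eqn:Z}), the event $\{v\leq T\text{ or }e=1\}$ has exponent at most
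\begin{equation*}
  \KL\big(\delta-T/(2\beta)\,\big\|\,p\big)=E-sT/2+O(T^2),
\end{equation*}
where we used (\ref{eqn:parametric}) with $\omega_0=\delta$. The event grows with $T$, so the hypothesis holds for all $0<x\leq1$ with some $K=O(1)$.
\end{IEEEproof}

As $R$ approaches capacity, $q\to\infty$ and $b^s=(\ell+1)/(1+\ell/b)\to\ell+1$. In this limit, the decay rate $\ln b$ of Theorem~\ref{thm:main} is within a factor $1+o(1)$ of the best rate of any erasing rule for random inner codes. It is within a factor $2+o(1)$ of the best rate for any linear inner codes.

\section{Conclusions}\label{sec:conclusions}

We gave adaptive thresholds for $z$--trial GMD decoding on the BSC and bounded their error probability for every inner code that satisfies (\ref{eqn:moment}). One gambler's ruin problem yields the thresholds, the worst reliability profile, and the loss $\Delta_z$. Among threshold rules, this loss is optimal in the linear model. For random inner codes with $q>1$, it is optimal up to a constant factor. The exact loss of arbitrary erasing rules, and the best choice of the inner code, are not settled here.

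Theorem~\ref{thm:main} uses only that a trial succeeds whenever $\lambda\varepsilon+\tau<D$. It therefore applies to BMD decoders and to the tangent decoders that \cite{ssbz2011} derives from the Guruswami--Sudan algorithm. For collaborative decoding of interleaved Reed--Solomon codes, the probability of a failure inside the decoding region has to be added to (\ref{eqn:Pe}).

\end{document}
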